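\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,tikz}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\G}{\mathcal G}
\renewcommand{\H}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bit}{\mathbf 2}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Beh}{\operatorname{Beh}}

\begin{document}

\title{The width of string diagrams for games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the cost of reasoning compositionally about pure Nash equilibria in Hedges' string diagrams, when wires carry bits and players maximise utility. If every component of a diagram has at most $w$ wires at each end, existence of an equilibrium can be decided in time $2^{O(4^w)}$, up to a polynomial factor. Under the exponential time hypothesis this exponent is optimal to within a constant factor. Unconditionally, every compositional semantics that detects equilibria needs $2^{\Omega(4^w)}$ bits for some denotations. With the help of auxiliary players, every set of strategy profiles of $n$ binary players is the equilibrium set of a diagram of width $\frac12\log_2 n+O(1)$, and this is best possible up to the additive constant.

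The lower bounds rest on a construction that turns the whole of the play and coplay tables of a game into a rewritable memory. A cell is read by a player who would profit from deviating if it held the wrong value. The deviation never happens in equilibrium, so any number of readers can share a few wires.
\end{abstract}

\section{Introduction}

This paper asks how much can be gained by solving a game one component at a time. Hedges \cite{hedges15} builds games from decisions, computations and teleological units, and defines their equilibria by recursion on the construction. A component, called a \emph{pregame}, presents three tables to its surroundings: a play function, a coplay function and an equilibrium condition indexed by histories and continuations. These tables are large even if the component has few wires, and one might hope that a leaner interface or a better algorithm could avoid them. We prove lower bounds showing that, for pure strategies and Boolean wires, their cost is essentially unavoidable.

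Pregames developed into the open games of \cite{ghani18}, and the pair of play and coplay functions is now known as a \emph{lens} \cite{hedges17}. The natural measure of difficulty for a recursion of this kind is the monoidal width of Di Lavore and Soboci\'nski \cite{dilavore23}, which counts the wires along which components are joined. For graphical games the role of width is well understood. With bounded degree and boundedly many actions, existence of a pure equilibrium is decidable in time singly exponential in the width of the graph \cite{gottlob05,daskalakis06}, and Lampis and Lu \cite{lampis26} have recently obtained conditionally optimal bounds for pathwidth and cutwidth. When players choose bits and payoffs are given by unrestricted circuits, the problem is NP-complete \cite{schoenebeck12}. We know of no earlier doubly exponential lower bound for pregames or open games.

We consider general diagrams, and also \emph{layered} diagrams, whose width is the largest number of wires crossing a horizontal line. At width $w$ the time needed to decide whether there is a pure equilibrium is $2^{\Theta(4^w)}$ for the former and $2^{\Theta(2^w)}$ for the latter. Here polynomial factors are omitted and the lower bounds assume the exponential time hypothesis. They hold even if each player observes nothing, chooses one bit and receives one bit, in which case the problem is in NP.

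Three further results need no complexity assumption. First, a compositional semantics that detects equilibria at width $w$ must take $2^{2^{\Omega(4^w)}}$ different values. Second, once auxiliary players are allowed, the greatest width needed to represent a set of profiles of $n$ binary players is $\frac12\log_2 n\pm O(1)$. Third, a stage game of width $w$ can be iterated a triply exponential number of times before its equilibria first disappear. Each of these comes with a matching bound. We also show, again under the exponential time hypothesis, that hiding one wire from each player is enough to pass from the singly exponential cost of backward induction to a doubly exponential cost.

Several ingredients have precedents. Lampis and Mitsou \cite{lampis17} obtain doubly exponential bounds for quantified formulas by using logarithmically many universal variables as an address, and such bounds are known for some graph problems in NP \cite{foucaud24}. Passing a table of values backwards is familiar from alternating automata \cite{chandra81}, and using matching pennies to remove unwanted equilibria is folklore. The new step is theorem \ref{instruction}, in which unilateral deviations make every bit of a lens readable and writable. The exponent $4^w$ comes from the coplay function, which is addressed from both ends of a component at once.

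\paragraph{Outline}

Section \ref{width} recalls pregames, defines width and gives the upper bounds. Section \ref{simulation} shows how to run a program on the tables of a pregame. Section \ref{bounds} derives the lower bounds, and section \ref{induction} compares them with backward induction. Section \ref{future} lists some open questions.

\paragraph{Conventions}

Strategies are always pure. We write $\bit=\{0,1\}$, and $[\varphi]$ for the truth value of $\varphi$. Logarithms are to base $2$.

The \emph{exponential time hypothesis} (ETH) says that for some $\delta>0$, 3-SAT on $n$ variables cannot be decided in time $2^{\delta n}n^{O(1)}$. It implies the same statement for 3-colourability of graphs on $n$ vertices \cite{ipz01}. Its \emph{strong} form (SETH) says that for each $\varepsilon>0$ there is an $m$ such that $m$-SAT cannot be decided in time $(2-\varepsilon)^n n^{O(1)}$ \cite{ip01}.

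\section{The width of a diagram}\label{width}

An object $X\otimes S^*$ is a pair of sets. A \emph{lens} $\ell:X\otimes S^*\to Y\otimes R^*$ consists of a play function $P:X\to Y$ and a coplay function $C:X\times R\to S$. The tensor of lenses is taken componentwise. The composite $\ell_2\circ\ell_1$ has play function $P_2\circ P_1$ and coplay function $(x,r)\mapsto C_1(x,C_2(P_1x,r))$. A continuation $k:Y\to R$ is the same as a lens $Y\otimes R^*\to1$.

\begin{definition}[\cite{hedges15}]
A \emph{pregame} $\G:X\otimes S^*\to Y\otimes R^*$ has a set of strategy profiles, a lens $\G_\sigma=(\P_\G\sigma,\C_\G\sigma)$ for each profile $\sigma$, and a relation $\E_\G$ between profiles and \emph{contexts} $(x,k)\in X\times R^Y$. If $\sigma\,\E_\G\,(x,k)$ we call $\sigma$ an \emph{equilibrium} in that context. Profiles of $\H\circ\G$ and $\G\otimes\H$ are pairs $(\sigma_1,\sigma_2)$, their lenses are composed or tensored, and
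\begin{itemize}
\item $(\sigma_1,\sigma_2)\,\E_{\H\circ\G}\,(x,k)$ iff $\sigma_1\,\E_\G\,(x,k\circ\H_{\sigma_2})$ and $\sigma_2\,\E_\H\,(\P_\G\sigma_1x,k)$
\item $(\sigma_1,\sigma_2)\,\E_{\G\otimes\H}\,((x_1,x_2),k)$ iff
\[ \sigma_1\,\E_\G\,(x_1,\pi_1k(-,\P_\H\sigma_2x_2))\quad\text{and}\quad\sigma_2\,\E_\H\,(x_2,\pi_2k(\P_\G\sigma_1x_1,-)) \]
\end{itemize}
\end{definition}

From now on every object has the form $\bit^f\otimes(\bit^b)^*$. We say that it has $f$ forward and $b$ backward \emph{wires}.

\begin{definition}
A \emph{diagram} is an expression built with $\circ$ and $\otimes$ from the following atoms.
\begin{itemize}
\item \emph{Computations} $F:X\to Y$ and $F^*:Y^*\to X^*$, for functions $F:X\to Y$ with at most two input and two output bits. These apply $F$ to forward and to backward wires respectively.
\item The \emph{teleological unit} $\tau:\bit\otimes\bit^*\to1$, which returns its forward bit along its backward wire.
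\item \emph{Decisions} $X\to Y\otimes R^*$, where elements of $R$ are read as binary numbers. A strategy is a function $\sigma:X\to Y$, and is an equilibrium in $(x,k)$ iff $\sigma x$ maximises $k$.
\end{itemize}
Atoms of the first two kinds have a single profile, which is always an equilibrium. The decision $1\to\bit\otimes\bit^*$ is called \emph{simple}. A diagram is \emph{closed} if it has type $1\to1$, and it is then \emph{solvable} if it has an equilibrium in its unique context.
\end{definition}

The computations include identities, swaps, constants, copying and deleting, so any Boolean circuit can be drawn in either direction.

\begin{definition}
The \emph{size} of a diagram is its number of atoms. Its \emph{width} is the largest number of wires in the domain or in the codomain of a subexpression. It is \emph{layered} if it is a composite of \emph{layers}, each a single atom tensored with identities. The objects between layers are called \emph{cuts}.
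\end{definition}

For a closed diagram this is the width of a monoidal decomposition in the sense of \cite{dilavore23}, with objects weighted by their wires and atoms by their larger boundary. Algorithms are given the expression, so they do not have to find a good decomposition.

A profile and a context $(x,k)$ determine a \emph{run} of a diagram. We put $x$ on the input and evaluate the forward atoms in order, each decision using its strategy. We then apply $k$ to the output and evaluate the backward atoms in reverse order, with the teleological units supplying values from the forward pass. The number reaching a decision is its \emph{payoff}. A decision is \emph{satisfied} if no other move would raise its payoff, the strategies of the other decisions being fixed.

\begin{theorem}\label{local}
Fix a diagram $\K$ and a context for it. A profile is an equilibrium iff every decision is satisfied. If $\G$ is a subexpression and the profile is written $(\sigma,\sigma')$, with $\sigma$ the part inside $\G$, then this holds iff
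\[ \sigma\,\E_\G\,\gamma(\sigma')\quad\text{and}\quad Q(\G_\sigma,\sigma') \]
Here the context $\gamma(\sigma')$ does not depend on $\sigma$. The predicate $Q$ says that the decisions outside $\G$ are satisfied, and depends on $\sigma$ only through its lens.
\end{theorem}

\begin{proof}
In both clauses defining $\E$, the context given to one factor consists of the value that reaches it in the run, and the function saying what would come back to it after each possible output. This context is computed from the context of the whole and the lens of the other factor. Also, the lens of the whole is computed from the lenses of the factors. Both claims follow by induction on $\K$.
\end{proof}

\begin{definition}
The \emph{behaviour} $\Beh\G$ of a diagram is the set of triples $(x,k,\G_\sigma)$ such that $\sigma\,\E_\G\,(x,k)$.
\end{definition}

Suppose that the domain of $\G$ has $f$ forward and $b$ backward wires, and the codomain has $f'$ and $b'$. The tables of a lens then consist of
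\begin{equation}\label{cells}
N=f'2^f+b\,2^{f+b'}
\end{equation}
bits, and a context consists of $f+b'2^{f'}$ bits. If both objects have at most $w\geq1$ wires then $f$, $f'$, $b2^f$ and $b'2^{f'}$ are all at most $2^{w-1}$. Hence there are at most $2^{2\cdot4^w}$ possible triples. When the codomain is $1$, a triple amounts to a history and a continuation for the domain. We call such a pair a \emph{configuration}, and there are at most $2^{2^w}$ of them.

\begin{theorem}\label{upper}
Solvability of a closed diagram of size $s$ and width $w$ can be decided in time $2^{O(4^w)}s^{O(1)}$. For a layered diagram, time $2^{O(2^w)}s^{O(1)}$ suffices.
\end{theorem}

\begin{proof}
We compute behaviours recursively, treating atoms by enumeration. A triple $(x,k,\ell)$ belongs to $\Beh(\H\circ\G)$ iff $\ell=\ell_2\circ\ell_1$ for some lenses with
\[ (x,k\circ\ell_2,\ell_1)\in\Beh\G\qquad(P_1x,k,\ell_2)\in\Beh\H \]
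It belongs to $\Beh(\G\otimes\H)$ iff $\ell=\ell_1\otimes\ell_2$ for some lenses with
\[ (x_1,\pi_1k(-,P_2x_2),\ell_1)\in\Beh\G\qquad(x_2,\pi_2k(P_1x_1,-),\ell_2)\in\Beh\H \]
Each step takes time $2^{O(4^w)}$, and a closed diagram is solvable iff its behaviour is nonempty.

For a layered diagram, form a graph whose vertices are the configurations at each cut. Join $(x,k)$ above a layer to $(x',k')$ below it if the layer has an equilibrium in the context $(x,k')$ whose lens $\ell=(P,C)$ satisfies $x'=Px$ and $k=k'\circ\ell$. The diagram is solvable iff there is a path from top to bottom. Each edge can be tested in time $2^{O(w)}$, because for a decision these conditions constrain the move at each observation separately.
\end{proof}

\section{Simulation theorems}\label{simulation}

Fix objects $A=X\otimes S^*$ and $B=Y\otimes R^*$. We regard a lens $(P,C):A\to B$ as the contents of a memory with $N$ cells, where $N$ is given by \eqref{cells}. The \emph{play cell} $(x,j)$ holds bit $j$ of $Px$, and the \emph{coplay cell} $(x,r,j)$ holds bit $j$ of $C(x,r)$. Every assignment of bits to cells is a lens.

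\begin{definition}
An \emph{instruction} of arity $m$ consists of distinct cells $c_1,\ldots,c_m$ and a relation $\rho\subseteq\bit^m\times\bit^m$. It \emph{can take} $\ell$ to $\ell'$ if the contents of these cells in $\ell$ and in $\ell'$ are related by $\rho$, and all other cells agree. A \emph{program} is a list $I_1,\ldots,I_L$ of instructions. An \emph{execution} is a sequence $\ell_0,\ldots,\ell_L$ in which $\ell_0$ is all zero and $I_i$ can take $\ell_{i-1}$ to $\ell_i$.
\end{definition}

An instruction can guess the contents of a cell, store the result of a gate, or test a condition on a few cells. An execution cannot continue past a failed test.

\begin{definition}
A diagram is \emph{sealed} if it has the same equilibria in every context.
\end{definition}

We will need one standard construction, the presentation of a lens as an optic \cite{riley18}. Given circuits $F:X\to Y\times M$ and $F':M\times R\to S$, the diagram
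\begin{equation}\label{optic}
(\id_Y\otimes\tau_M\otimes\id_R^*)\circ(\id_{Y\times M}\otimes F'^*)\circ(F\otimes\id_S^*)
\end{equation}
runs $F$ forwards, turns the wires of $M$ around, and runs $F'$ backwards. Here $\tau_M$ has one teleological unit for each wire of $M$. This diagram can be written in layers, and its width is at most the sum of the numbers of wires that the two circuits need at any one time.

\begin{theorem}\label{instruction}
For each $m$ there is a constant $\kappa_m$ with the following property. Let $A$ and $B$ have at most $t$ wires each, and let $I$ be an instruction of arity at most $m$. There are layered diagrams $\U:A\to A\otimes W$ and $\V:B\otimes W\to B$ of width at most $t+\kappa_m$ such that, for every sealed $\G:A\to B$, the diagram
\[ I[\G]=\V\circ(\G\otimes\id_W)\circ\U \]
is sealed. Its equilibria correspond bijectively to pairs $(\sigma,\ell)$, where $\sigma$ is an equilibrium of $\G$ and $I$ can take $\G_\sigma$ to $\ell$. The lens of this equilibrium is $\ell$.

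Together $\U$ and $\V$ contain at most $3m+2$ decisions, all simple. For fixed $m$ they can be constructed in time polynomial in $t$.
\end{theorem}

\begin{proof}
We may assume that the arity is exactly $m$. Write the cell $c_i$ as $(x_i,j_i)$ or $(x_i,r_i,j_i)$, and in the first case choose $r_i\in R$ arbitrarily. We name each new decision after the bit that it chooses. The players $u_i$ and $v_i$ announce the old and new contents of $c_i$. The player $d_i$ may challenge the announcement $u_i$. Two further players $g$ and $h$ act as referees. All of them are placed in $\U$.
\[
\begin{tikzpicture}[>=stealth]
\draw[rounded corners] (-.9,2.75) rectangle (2.9,3.25); \node at (1,3) {$\U$};
\draw[rounded corners] (-.9,1.25) rectangle (.9,1.75); \node at (0,1.5) {$\G$};
\draw[rounded corners] (-.9,-.25) rectangle (2.9,.25); \node at (1,0) {$\V$};
\draw[->] (.4,4) -- node[right] {$x$} (.4,3.25);
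\draw[->] (.4,2.75) -- node[right] {$\tilde x$} (.4,1.75);
\draw[->] (.4,1.25) -- node[right] {$y$} (.4,.25);
\draw[->] (.4,-.25) -- node[right] {$\tilde y$} (.4,-1);
\draw[->] (-.4,-1) -- node[left] {$r$} (-.4,-.25);
\draw[->] (-.4,.25) -- node[left] {$\tilde r$} (-.4,1.25);
\draw[->] (-.4,1.75) -- node[left] {$z$} (-.4,2.75);
\draw[->] (-.4,3.25) -- node[left] {$\tilde z$} (-.4,4);
\draw[->] (2,.25) -- (2,2.75);
\draw[->] (2.4,2.75) -- node[right] {$W$} (2.4,.25);
\end{tikzpicture}
\]

\paragraph{The run}

Say that \emph{$i$ is challenged} if $d_i=1$ and all other bits of $d$ are $0$. On history $x$ the run proceeds as follows.
\begin{enumerate}
\item $\U$ computes the flags $e_i=[x=x_i]$. It sends $\tilde x=x_i$ to $\G$ if some $i$ is challenged, and $\tilde x=x$ otherwise.
\item $\V$ receives $y$ from $\G$. It outputs the value $\tilde y$ obtained from $y$ by setting bit $j_i$ to $v_i$, for each play cell $c_i$ with $e_i=1$.
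\item $\V$ receives $r$ from the continuation and computes the flags $e'_i=[r=r_i]$. It sends $\tilde r=r_i$ back to $\G$ if some $i$ is challenged, and $\tilde r=r$ otherwise.
\item $\U$ receives $z$ from $\G$. It returns the value $\tilde z$ obtained from $z$ by setting bit $j_i$ to $v_i$, for each coplay cell $c_i$ with $e_i=e'_i=1$.
\end{enumerate}

Let $o_i$ be bit $j_i$ of $y$ if $c_i$ is a play cell, and bit $j_i$ of $z$ if it is a coplay cell. The player $d_i$ is paid $[d_i=1\text{ and }o_i\neq u_i]$. The players $u_i$ and $v_i$ are paid $0$. Call the moves \emph{legal} if $d=0$ and $(u,v)\in\rho$. When they are legal, the referees are paid $1-g$ and $1-h$. Otherwise the referees play matching pennies, with payoffs $[g=h]$ and $[g\neq h]$.

\paragraph{Width}

The wires $W$ carry $d$, $v$ and $e$ forwards. They carry $e'$ and the bits $o_i$ of the play cells backwards. After its decisions, $\U$ has the form \eqref{optic}, with $M$ holding $u,v,d,g,h$ and $e$. So does $\V$, with $M$ holding $d$ and the bits $o_i$ of the play cells.

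Each of the four circuits involved acts on one of the bundles $x,y,r,z$, together with $O(m)$ control bits. It touches the bundle only to compare it with a constant, to copy a single bit, or to overwrite bits conditionally. A comparison can be accumulated in one flag, and overwriting can be done in place, one wire at a time. Everything else is a function of $O(m)$ bits. The number of additional wires in each direction is therefore bounded in terms of $m$, and for fixed $m$ the circuits can be written down in time polynomial in $t$.

\paragraph{Equilibria}

Fix any context $(x,k)$ and apply theorem \ref{local}. Since $\G$ is sealed, its decisions are satisfied iff their profile $\sigma$ is an equilibrium of $\G$. The players $u_i$ and $v_i$ are always satisfied. The referees cannot affect legality, and matching pennies has no pure equilibrium. So both referees are satisfied iff the moves are legal and $g=h=0$.

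Suppose that this holds. Then $d=0$, and $d_i$ has payoff $0$. If she deviates then $i$ is challenged, so that
\[ y=\P_\G\sigma\,x_i\qquad z=\C_\G\sigma\,(x_i,r_i) \]
whatever $x$ and $k$ may be. Thus $o_i$ becomes the contents of $c_i$ in $\G_\sigma$, and she is satisfied iff this equals $u_i$.

The equilibria are therefore given by an equilibrium $\sigma$ of $\G$ and a vector $v$ with $(u,v)\in\rho$, where $u$ lists the contents of the cells $c_i$ in $\G_\sigma$ and the other new moves are $0$. This description does not mention the context. In such a profile nothing is challenged, so $\tilde x=x$ and $\tilde r=r$ for all $x$ and $r$. By steps 2 and 4, its lens is $\G_\sigma$ with $v_i$ written in each cell $c_i$.
\end{proof}

\begin{theorem}\label{program}
Let $A$ and $B$ have at most $t$ wires each. For each program $I_1,\ldots,I_L$ of arity at most $m$ there is a sealed diagram $A\to B$ of width at most $t+\kappa_m$, with only simple decisions, whose equilibria correspond bijectively to the executions. The lens of an equilibrium is the final memory. For fixed $m$ the diagram can be constructed in time polynomial in $L$ and $t$, and has size $(L+1)(t+1)^{O(1)}$.

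If $B=1$ the diagram can be taken to be layered, of the form
\[ \G_0\circ\H_1\circ\cdots\circ\H_L \]
where $\G_0$ has no decisions, and $\H_i:A\to A$ depends only on $I_i$ and has at most $3m+2$ decisions.
\end{theorem}

\begin{proof}
Let $\G_0:A\to B$ delete all its inputs and produce zeros on all its outputs, passing through the object $1$. Apply theorem \ref{instruction} repeatedly to obtain $I_L[\cdots I_1[\G_0]\cdots]$. The width of $I[\G]$ is at most the larger of $t+\kappa_m$ and the width of $\G$, so the additional wires do not accumulate.

If $B=1$ then $I[\G]$ has the same runs as $\G\circ\H$, where $\H=(\id_A\otimes\V)\circ\U$. In this case $\V$ has only control wires, so $\H$ can be written in layers within the same bound on width.
\end{proof}

In the layered form the program runs against the direction of play: its first instruction is the last stage of the game. We can close any sealed diagram by composing with the zero lenses $1\to A$ and $B\to1$. This changes neither its equilibria nor its width.

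\section{Lower bounds}\label{bounds}

Two choices of memory will be used throughout. Put $A_a=\bit^a\otimes\bit^*$ and $B_a=(\bit^a)^*$. By \eqref{cells}, a lens $A_a\to B_a$ has $4^a$ cells, and a lens $A_a\to1$ has $2^a$ cells. For programs of bounded arity, theorem \ref{program} gives width $a+O(1)$ in both cases, and a layered diagram in the second.

\begin{theorem}\label{eth}
Assume ETH. There is a $\delta>0$ such that solvability of closed diagrams of size $s$ and width $w$ cannot be decided in time $2^{\delta4^w}s^{O(1)}$, and solvability of closed layered diagrams cannot be decided in time $2^{\delta2^w}s^{O(1)}$. This holds even when all decisions are simple.
\end{theorem}

\begin{proof}
Given a 3-CNF formula on $n$ variables, take the program that guesses $n$ cells and then tests each clause. It has an execution iff the formula is satisfiable. Using the memory $A_a\to B_a$ with $a=\lceil\frac12\log n\rceil$, we obtain in polynomial time a closed diagram with $4^w=O(n)$. Using $A_a\to1$ with $a=\lceil\log n\rceil$, we obtain a layered one with $2^w=O(n)$. For small enough $\delta$, either algorithm would contradict ETH.
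\end{proof}

If we count only the wires between stages then we can identify the base of the exponential as well. The running time has to be essentially the number of continuations.

\begin{theorem}\label{seth}
Consider closed diagrams $\G\circ\H_1\circ\cdots\circ\H_L\circ\T$ of size $s$, in which $\G$ and $\T$ have no decisions and each $\H_i:X\otimes\bit^*\to X\otimes\bit^*$ has at most $D$ decisions, all simple. For fixed $D$, solvability can be decided in time $2^{|X|}(s|X|)^{O(1)}$. Under SETH, for each $0<\varepsilon<1$ there is a $D$ for which it cannot be decided in time $(2-\varepsilon)^{|X|}(s|X|)^{O(1)}$.
\end{theorem}

\begin{proof}
Use the graph from theorem \ref{upper}, with stages in place of layers. An edge is determined by the history above the stage, the continuation below it and a profile. There are at most $|X|\,2^{|X|}2^D$ candidates per stage, and each is checked by polynomially many runs.

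Now suppose that for some $\varepsilon$ the faster algorithm exists for every $D$. Given an $m$-CNF formula on $n$ variables, choose $a$ with $n/2<2^a\leq n$ and try every assignment to the first $n-2^a$ variables. For each remaining formula, guess the $2^a$ cells of $A_a\to1$ and test the clauses. Theorem \ref{program} gives a diagram of the required form, with $|X|=2^a$ and $D=3m+2$. Up to a polynomial factor the total time is
\[ 2^{n-2^a}(2-\varepsilon)^{2^a}\leq\left(2\sqrt{1-\varepsilon/2}\right)^n \]
The base is less than $2$ and independent of $m$, contradicting SETH.
\end{proof}

The remaining theorems of this section are unconditional. The first says that logarithmic width places no restriction on the equilibria of a game.

\begin{definition}
A closed diagram with $n$ marked simple decisions \emph{represents} the set $F\subseteq\bit^n$ of vectors that those decisions play in its equilibria. The representation is \emph{exact} if each element of $F$ comes from just one equilibrium.
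\end{definition}

\begin{theorem}\label{universal}
Let $n\geq2$.
\begin{enumerate}
\item Every $F\subseteq\bit^n$ has an exact representation of width $\frac12\log n+O(1)$, and a layered one of width $\log n+O(1)$. These use only simple decisions, and may have exponential size.
\item If $F$ is the equilibrium set of a given closed diagram of size $s$ with only simple decisions, exact representations of widths $\frac12\log s+O(1)$ and (layered) $\log s+O(1)$ can be constructed in polynomial time.
\item For some $F\subseteq\bit^n$, every representation has width at least $\frac12\log n-O(1)$, and every layered one has width at least $\log n-O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, use $n$ cells and a flag. Guess the $n$ cells. Then, for each $\mu\notin F$ in turn, clear the flag, compare the cells with $\mu$ one at a time, setting the flag at any difference, and test that the flag is set. This program has arity $2$, and it has exactly one execution for each element of $F$ and no others. Apply theorem \ref{program} with either memory, marking the player who announces the new value in each of the $n$ guesses.

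For the second part, a run of the given diagram is computed by a circuit with $O(s)$ gates. Guess a profile, evaluate this circuit with one cell per gate, and keep the payoffs. For each decision, evaluate it again with that move flipped and test that her payoff has not increased. Reusing cells between evaluations gives a program of bounded arity with $O(s)$ cells and $O(s^2)$ instructions. It is deterministic after the guesses, and correct by theorem \ref{local}.

The third part is a rectangle argument of the kind used in communication complexity \cite{kushilevitz97}. For a partition of the $n$ coordinates into two blocks, a \emph{rectangle} is a product of a set of assignments to one block with a set of assignments to the other. Choose $F$ uniformly at random. The probability that it contains a $2n\times2n$ rectangle for some partition is at most
\[ 2^n\cdot2^{2n^2}\cdot2^{-4n^2}<\tfrac12 \]
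So we can fix an $F$ with $|F|\geq2^{n-1}$ that contains none. If both blocks have size at most $2n/3$, each rectangle inside $F$ has at most $2n\cdot2^{2n/3}$ elements. Writing $F$ as a union of rectangles for such a partition then takes at least $2^{n/3}/(4n)$ of them.

Take a representation of $F$ of width $w$. Descend through the expression, always into a factor with at least half of the remaining marks, until at most $2n/3$ marks remain. The subexpression $\G$ so reached has more than $n/3$ marks. By theorem \ref{local} the set of equilibria is the union, over contexts $\gamma$ and lenses $\ell$ for $\G$, of the products
\[ \{\sigma:\sigma\,\E_\G\,\gamma,\ \G_\sigma=\ell\}\times\{\sigma':\gamma(\sigma')=\gamma,\ Q(\ell,\sigma')\} \]
Projecting to the marked moves writes $F$ as a union of at most $2^{2\cdot4^w}$ rectangles. Hence $2\cdot4^w\geq n/3-\log(4n)$, as required. For a layered diagram, rebracket so that $\G$ is a final segment containing $\lfloor n/2\rfloor$ marks. Its codomain is $1$, so there are at most $2^{2^w}$ rectangles and $2^w\geq n/3-\log(4n)$.
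\end{proof}

Next we allow pregames to be replaced by any mathematical objects whatever.

\begin{definition}
A \emph{semantics of width $w$} assigns a value to every diagram of width at most $w$, in such a way that the values of $\G$ and $\H$ determine those of $\H\circ\G$ and $\G\otimes\H$ (when these are such diagrams), and the value of a closed diagram determines whether it is solvable.
\end{definition}

\begin{theorem}\label{semantics}
Let $A$ and $B$ have at most $w-\kappa_2$ wires each, and let a lens $A\to B$ have $N\geq2$ cells. Every semantics of width $w$ takes at least $2^{2^{N-1}}$ values on diagrams $A\to B$. Consequently the least number of values taken by a semantics of width $w$ is $2^{2^{\Theta(4^w)}}$.
\end{theorem}

\begin{proof}
For $F\subseteq\bit^{N-1}$, let $\G_F:A\to B$ be the sealed diagram of the first program in the previous proof, using the last cell as the flag. For $\mu\in\bit^{N-1}$, let $\K_\mu[-]$ be the expression with a hole that applies $N-1$ instructions testing that the other cells hold $\mu$, and then closes the result. The diagram $\K_\mu[\G_F]$ has width at most $w$, and is solvable iff $\mu\in F$.

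If $\G_F$ and $\G_{F'}$ have the same value then so do $\K_\mu[\G_F]$ and $\K_\mu[\G_{F'}]$ for every $\mu$, and therefore $F=F'$. This proves the first claim. Taking $A_a\to B_a$ with $a=w-\kappa_2-1$ gives $N=\Omega(4^w)$. In the other direction, the proof of theorem \ref{upper} shows that the type and behaviour of a diagram form a semantics, with at most $2^{2^{2\cdot4^w}}$ values for each type.
\end{proof}

The same growth is visible when a single stage game is composed with itself. Solvability for all horizons up to a doubly exponential bound does not imply solvability for every horizon. The use of divisibility below follows the classical construction for unary automata \cite{stockmeyer73}.

\begin{theorem}\label{horizon}
Let $\T:1\to A$, $\H:A\to A$ and $\G:A\to1$ be layered diagrams of width at most $w\geq1$. If $\G\circ\H^n\circ\T$ is unsolvable for some $n\geq1$, the least such $n$ is at most $2^{2^{2^w}}$. For every large $w$ there are such diagrams, of size $2^ww^{O(1)}$ and with only simple decisions, for which the least such $n$ exists and is $2^{2^{\Omega(2^w)}}$.
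\end{theorem}

\begin{proof}
The set of configurations $\Beh(\G\circ\H^n)$ determines both $\Beh(\G\circ\H^{n+1})$ and the solvability of $\G\circ\H^n\circ\T$. There are at most $2^{2^{2^w}}$ such sets, so every set that occurs for some $n\geq1$ occurs within that many steps.

For the example, store two $q$-bit numbers $p$ and $i$ in the memory $A_a\to1$. One program guesses $p$, tests that $p\neq0$ and leaves $i=0$. A second replaces $i$ by $i+1$ modulo $p$. A third tests that $i\neq0$. Each is given by a circuit with $O(q)$ gates, and so uses $O(q)$ cells and instructions of arity at most $3$. We may therefore take $a=w-\kappa_3-1$ and $q=\Theta(2^w)$.

Apply the layered form of theorem \ref{program}. Let $\G$ be $\G_0$ composed with the stages of the first program, let $\H$ consist of the stages of the second, and let $\T$ consist of the stages of the third, closed by the zero history. Then $\G\circ\H^n\circ\T$ is solvable iff some $p$ with $1\leq p<2^q$ does not divide $n$. The first failure is at $n=\operatorname{lcm}(1,\ldots,2^q-1)$. The bound follows because $\operatorname{lcm}(1,\ldots,M)\geq2^M$ for $M\geq7$ \cite{nair82}.
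\end{proof}

\section{Relationship to backward induction}\label{induction}

The players in the examples so far observe nothing. At the other extreme are the sequential games of \cite{escardo11}, discussed in section 4 of \cite{hedges15}, whose players observe the whole past. In this section we show that the doubly exponential cost appears as soon as a player may miss one bit of the current state.

\begin{definition}
A \emph{move with at most $h$ hidden wires} is a diagram $A\to A\otimes Y\otimes R^*$ that keeps the wires of $A$, and copies all but at most $h$ of the forward ones to the input of one decision. An \emph{$h$-chain} is a closed composite of such moves and of diagrams without decisions. Its \emph{span} is the largest number of wires between two consecutive factors.
\end{definition}

\begin{theorem}\label{hidden}
Every $0$-chain of size $s$ and span $t$ is solvable, and an equilibrium can be found in time $2^{O(t)}s^{O(1)}$. Under ETH there is a $\delta>0$ such that solvability of $1$-chains cannot be decided in time $2^{\delta2^t}s^{O(1)}$.
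\end{theorem}

\begin{proof}
The first claim is ordinary backward induction. Work upwards from the last factor, keeping a table of the current continuation. At a move, choose a best action for each value of the forward wires. This is a strategy because the player observes all of them, and it satisfies her whatever the history.

For the second claim we reduce from 3-colourability. Identify the $n$ vertices of a graph with distinct nonzero elements of $X=\bit^a$, where $a=\lceil\log(n+1)\rceil$. Two backward wires carry a \emph{report}, which is one of three colours or an error. The chain has the following parts, in order of play.
\begin{enumerate}
\item A challenger chooses $x\in X$. She is paid $1$ if $x$ is a vertex and the report reaching her is an error, and $0$ otherwise.
\item Two referees choose bits $g$ and $h$. Both observe $x$, and the second does not observe $g$. If $x=0$ they are paid $1-g$ and $1-h$, and otherwise they play matching pennies. Their moves are then discarded.
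\item For each edge $\{x_1,x_2\}$, a permutation of $X$ is applied that makes $x_1$ and $x_2$ differ only on the last wire. A player with constant payoff observes the other wires and announces two reports $z_1,z_2$, after which the permutation is undone. On the way back, the report is changed to an error if $x=x_i$ for some $i\in\{1,2\}$ and either the report differs from $z_i$ or $z_1=z_2$. Otherwise it is unchanged. The announcement is not passed further forwards.
\item A last player with constant payoff observes $x$ and chooses the initial report $\chi(x)$.
\end{enumerate}
This is a $1$-chain of span $t=a+O(1)$. Each factor without decisions can be built from its tables by \eqref{optic}, with $M$ a copy of its forward input. The construction therefore takes polynomial time.

In an equilibrium the referees force $x=0$, so the challenger is satisfied only if no vertex would produce an error. Errors are never removed, so $\chi$ then assigns a colour to every vertex. The player for an edge cannot distinguish its endpoints, and so makes the same announcement at both. Hence $\chi(x_1)=z_1\neq z_2=\chi(x_2)$, and $\chi$ is a proper colouring.

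Conversely, given a proper colouring, let the last player report it and let each edge player announce the colours of her edge. With $x=g=h=0$ this is an equilibrium. Since $2^t=O(n)$, the claim follows from ETH.
\end{proof}

\section{Future directions}\label{future}

The bounds above concern worst cases, pure strategies and Boolean wires. We finish with some questions that they leave open.

\begin{itemize}
\item Theorem \ref{universal} introduces auxiliary players freely. It would be interesting to know how the necessary width increases when their number is limited, and in particular when there are none.

\item The proof of theorem \ref{instruction} relies on the absence of a pure equilibrium in matching pennies. Mixed equilibria always exist, and the corresponding question for them is the cost of finding one.

\item Our games apply arbitrary Boolean operations to backward wires. Economic models often do no more than add payoffs along them. We do not know the optimal dependence on width under that restriction.

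\item Theorem \ref{hidden} shows that bounding the number of hidden wires does not give a singly exponential algorithm, under ETH. A solver for string diagrams will need some other parameter. The constructions here suggest counting the histories that a single deviation can produce at a cut, since these are what serve as addresses.
\end{itemize}

\end{document}
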